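# WHEN HAUSDORFF COUNTS ESTIMATORS: A SHARP THRESHOLD FOR TOTAL VARIATION CONVERGENCE ON ANTIHYPE FRACTALS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Iterative Latin hypercube sampling produces $k$ antithetic uniform variates whose joint law collapses onto an antihype fractal, and therefore fails to converge in total variation. A user, however, sees only the estimates computed from these variates. We show that the Hausdorff dimension of the fractal counts how many estimates can converge together. Let $k\ge3$, and let $f_1,\dots,f_m$ be real-analytic integrands on $(0,1)$, no nontrivial linear combination of which is affine. The vector of their sample averages converges in total variation if and only if $m<\log k!/\log k$. Below this threshold the convergence is geometric, provided the integrands are analytic on $[0,1]$. Above it, the distance to the limit equals one at every iteration. The proof rests on a theorem for general missing-digit fractals: an analytic map into $R^m$ that satisfies a nondegeneracy condition turns the natural measure into one with a density whenever the dimension exceeds $m$.

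*Key words and phrases:* Absolute continuity, antithetic variates, Bayes risk, Hausdorff dimension, Latin hypercube sampling, self-similar fractals, total variation distance.

## 1. Setting Out – Can an Estimator See a Fractal?

A fractal full of holes can cast a solid shadow. Marstrand (1954) and Mattila (1975) showed that a compact set of dimension greater than $m$ has a projection of positive volume on almost every $m$-dimensional screen. In Monte Carlo we cannot choose a typical screen, because the integrands choose it for us.

The fractals we have in mind come from iterative Latin hypercube sampling (ILHS), introduced by Craiu and Meng (2005) and placed in a general antithetic framework by Casarin, Craiu, Frattarolo and Robert (2024). Craiu and Meng (2006) found that its limit lives on a self-similar set, the *antihype fractal*, of dimension $\log k!/\log k$. They also observed that pairs of ILHS variates converge geometrically in Kolmogorov-Smirnov distance but do not converge in total variation (TV). They wondered whether TV is too strict a criterion.

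We keep the criterion and change the object, asking whether the *estimates* converge in TV. The answer depends on how many estimates are examined together, and the dividing number is exactly the Hausdorff dimension.

Section 2 states the results. The route to their proof passes through a Bayesian estimation problem in Section 3 and some Fourier analysis in Section 4. Section 5 shows that nonlinearity is needed, and Section 6 leaves a few puzzles.

## 2. Antihype Estimators

### 2.1. The Monte Carlo setting

Let $\mathcal K_1,\mathcal K_2,\dots$ be independent uniform permutations of $\{0,\dots,k-1\}$, and let $\mathcal U_0^k$ be independent of them and uniform on $(0,1)^k$. After $t$ iterations, ILHS returns a vector with the law of

$$\mathcal U_t^k=(U_t^{(1)},\dots,U_t^{(k)})^\top=\sum_{j=1}^t\frac{\mathcal K_j}{k^j}+\frac{\mathcal U_0^k}{k^t}. \tag{2.1}$$

The limit $\mathcal U^k_\infty$ has uniform marginals, and its coordinates sum to $k/2$. Its first $r$ coordinates are supported on the projected antihype fractal $\mathcal A^k_r$, for which Craiu and Meng (2006) obtained

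$$\dim_H(\mathcal A^k_r)=\frac{\log\{k!/(k-r)!\}}{\log k}. \tag{2.2}$$

For $k\ge3$ and $r\ge2$, this number exceeds one and is never an integer, because $k-1$ divides $k!/(k-r)!$ and is coprime to $k$.

Given integrands $f=(f_1,\dots,f_m)^\top$, we estimate their integrals by

$$\bar f_t=\frac1r\sum_{i=1}^rf(U_t^{(i)}),\qquad 0\le t\le\infty .$$

The usual choice is $r=k$. We write $d_{TV}$ for the TV distance between the laws of two random vectors.

### 2.2. Hausdorff dimension as a quota

**Theorem 1.** *Let $k\ge3$ and $2\le r\le k$. Suppose that $f_1,\dots,f_m$ are real-analytic on $(0,1)$, and that the functions $1,u,f_1(u),\dots,f_m(u)$ are linearly independent.*

*(a) If $m<\dim_H(\mathcal A^k_r)$, then $\bar f_\infty$ has a density on $R^m$ and $d_{TV}(\bar f_t,\bar f_\infty)\to0$. If the $f_j$ are analytic on a neighbourhood of $[0,1]$, then $d_{TV}(\bar f_t,\bar f_\infty)\le Ce^{-ct}$ for some $C,c>0$.*

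*(b) If $m>\dim_H(\mathcal A^k_r)$, then $d_{TV}(\bar f_t,\bar f_\infty)=1$ for every finite $t$.*

The usual inequalities between the two metrics give the same dichotomy for Hellinger distance. For $r=k$ the quotas are as follows.

| $k$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| dimension | 1.63 | 2.29 | 2.97 | 3.67 | 4.38 | 5.10 | 5.83 | 6.56 |
| largest $m$ | 1 | 2 | 2 | 3 | 4 | 5 | 5 | 6 |

Thus the estimate of a single non-affine analytic integrand always converges. With $k=r=5$, any two of the second, third and fourth sample moments converge jointly at a geometric rate. The three together never come any closer to their limit.

### 2.3. A theorem for missing digits

Part (b) is elementary. Part (a) follows from a more general result.

Let $k\ge2$, and let $D_1,D_2,\dots$ be independent and uniform on a set $\mathcal D\subset\{0,\dots,k-1\}^d$. With $X_0$ independent and uniform on $[0,1]^d$, put

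$$x_t=\sum_{j=1}^tk^{-j}D_j,\qquad X_t=x_t+k^{-t}X_0,\qquad X_\infty=\lim_t x_t .$$

The support $\mathcal A$ of $X_\infty$ has dimension $s=\log|\mathcal D|/\log k$. Let $H$ be the linear span of $\mathcal D-\mathcal D$, so that $\mathcal A+H$ is the affine hull of $\mathcal A$.

**Theorem 2.** *Let $1\le m<s$. Let $\Omega\subset R^d$ be open with $\Pr(X_\infty\in\Omega)=1$, and let $F:\Omega\to R^m$ be real-analytic, with $F=0$ outside $\Omega$. Suppose that*

*(N) for every $m$-dimensional subspace $W\subset H$, the points $x$ at which the derivative $F'(x)$ is injective on $W$ are dense in $\Omega\cap(\mathcal A+H)$.*

*Then $F(X_\infty)$ has a density and $d_{TV}(F(X_t),F(X_\infty))\to0$. If $\Omega\supset[0,1]^d$, the convergence is geometric.*

We will use a simple count. An affine subspace of dimension $j$ contains at most $n^j$ points of $\{0,\dots,n-1\}^d$, because some $j$ coordinates determine its points. In particular $s\le\dim H$, so that

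$$m\le\dim H-1. \tag{2.3}$$

The closest earlier results concern the limiting measure alone. Yu (2023) proved absolute continuity of radial projections of missing-digit measures under a Fourier $\ell^1$ condition, which is stronger than the condition on Hausdorff dimension. Banaji and Yu (2025) obtained Fourier decay for nonlinear images of self-similar measures. They deduced positive measure for arithmetic products above thresholds that exceed the conjectured ones.

The natural threshold was reached by Algom, Rodriguez Hertz and Wang (2026) for line projections of planar self-conformal measures that are not conjugate to self-similar ones. Jin and Sahlsten (2026) reached it in every rank for finite-energy self-similar measures with dense rotations in dimension at least three. Antihype fractals are generated by affine maps without rotations, so neither result applies. We do borrow from both papers the idea of renormalizing in $L^1$, where rescaling costs nothing.

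### 2.4. From Theorem 2 to Theorem 1

Take $d=r$, let $D_j$ be the first $r$ entries of $\mathcal K_j$, and let $F(x)=r^{-1}\sum_if(x^{(i)})$. Then $s$ is given by (2.2). We take $\Omega=J^r$, where $J\supset(0,1)$ is an open interval on which $f$ is analytic. As $\Omega\cap(\mathcal A+H)$ is convex, analyticity reduces (N) to finding one point of injectivity for each $W$.

If $r<k$, then $H=R^r$. By the Cauchy-Binet formula, the determinant of $F'(x)$ on a basis of $W$ is

$$\sum_{|I|=m}p_I\det\{f_j'(x^{(i)})\}_{j\le m,\,i\in I},$$

with some $p_I\ne0$. Differentiating once in each $x^{(i)}$, $i\in I$, leaves only $p_I\det\{f_j''(x^{(i)})\}$. This is not identically zero, because the $f_j''$ are linearly independent.

If $r=k$, then $H=\{w:\sum w^{(i)}=0\}$, and $k-m\ge2$ by (2.3). Relabel the coordinates so that the first $m$ of them determine $w\in W$. Take $x^{(i)}=1/2+y_i$ for $i\le m$ and $x^{(i)}=1/2+y_0$ for $i>m$. This point lies in $\mathcal A+H$ when

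$$\Lambda(y)\equiv(k-m)y_0+y_1+\dots+y_m=0 .$$

For $w\in W$ we have

$$kF'(x)w=\sum_{i\le m}w^{(i)}\{f'(1/2+y_i)-f'(1/2+y_0)\}.$$

So we need the $m+1$ vectors $(1,f'(1/2+y_i))$ to have a nonzero determinant.

The span of $1,f_1',\dots,f_m'$ has a basis whose orders of vanishing at $1/2$ are $0=a_0<\dots<a_m$. Replacing $y$ by $\epsilon y$ makes the determinant a nonzero multiple of $\epsilon^{\sum a_j}\{P(y)+O(\epsilon)\}$, where $P(y)=\det(y_i^{a_j})_{0\le i,j\le m}$.

Suppose $P$ vanished on $\{\Lambda=0\}$. Since $\Lambda$ is monic in $y_1$, we would have $P=\Lambda Q$ for a polynomial $Q$ with integer coefficients. The coefficient of the highest power of $y_0$ in $P$ would then be divisible by $k-m\ge2$. But every nonzero coefficient of $P$ is $\pm1$. Hence (N) holds, and (a) follows from Theorem 2.

For (b), discarding components cannot increase the distance, so we may take $m=\lceil s\rceil\le r$. The $f_j'$ are linearly independent, so $F'$ has rank $m$ almost everywhere and $\bar f_t$ has a density. On the other hand, $F$ is locally Lipschitz. Therefore $\bar f_\infty$ lies in a set of Hausdorff dimension at most $s<m$, which is Lebesgue null.

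## 3. Filling the Screen

On a small cube $F$ is almost linear. We will show that, on most cubes, its derivative spreads one part of the digits nearly evenly over $R^m$, while the remaining digits smooth out what is left. This division of labour is due to Shmerkin (2014).

Until the end of Section 4 we assume that $\Omega\supset[0,1]^d$, and scale $F$ so that $\|F'\|\le1$ on the cube. Positive constants $C,c$ may change from line to line. They may depend on $k,\mathcal D,F$ and parameters already fixed, but not on scales, subspaces or matrices.

### 3.1. A random derivative and two kinds of digits

For a linear map $T:R^d\to R^m$ and an $m$-dimensional subspace $W\subset H$, write

$$\sigma_W(T)=\min\{|Tw|:w\in W,\ |w|=1\}.$$

The next estimate is of a type familiar from Kleinbock, Lindenstrauss and Weiss (2004). We prove it in the Appendix.

**Lemma 1.** *There is $c_0\in(0,1]$ such that, for all $W$, all $\tau$ and all $\rho\ge k^{-\tau}$,*

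$$\Pr\{\sigma_W(F'(x_\tau))\le\rho\}\le C\rho^{c_0}. \tag{3.1}$$

Fix an integer $N$ with $s_1\equiv s(1-1/N)>m$, and let $b=k^N$. Let $G_0,G_1,\dots$ be independent copies of $\sum_{j=1}^{N-1}k^jD_j$, and let $\tilde D_0,\tilde D_1,\dots$ be independent copies of $D_1$. Put

$$S_n=\sum_{i=0}^{n-1}b^iG_i,\qquad \tilde S_n=\sum_{i=0}^{n-1}b^i\tilde D_i .$$

Then $S_n$ is uniform on $b^{s_1n}$ points of $\{0,\dots,b^n-1\}^d$, whose differences lie in $H$. Moreover, with independent summands,

$$b^LX_{NL+j}\ \text{ has the law of }\ S_L+\tilde S_L+X_j . \tag{3.2}$$

Let $T$ be an independent copy of $F'(x_\tau)$, for any $\tau\ge NL$. All laws involving $T$ below are computed with $T$ held fixed. We say that a property of $T$ holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-cL}$ for all large $L$, uniformly in $\tau$.

Put $K=(dm+1)/c_0$. Call $T$ *$n$-separating* if $\sigma_W(T)\ge b^{-Kn}$ for every $m$-dimensional $W\subset H$ spanned by integer vectors with entries smaller than $b^n$ in absolute value. There are at most $(2b^n)^{dm}$ such subspaces, so (3.1) gives

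$$\Pr(T\text{ is not }n\text{-separating})\le Cb^{-n}\qquad\text{when }Kn\le L. \tag{3.3}$$

### 3.2. A Bayesian yardstick

Let $Y$ take finitely many values in $R^m$, and suppose we observe $Y+Z$, with $Z$ an independent standard normal vector. Denote the mutual information and the Bayes risk matrix by

$$\mathcal I(Y)=h(Y+Z)-h(Z),\qquad \mathcal R(Y)=E\,\mathrm{Cov}(Y\mid Y+Z),$$

where $h$ is differential entropy. If $v^\top\mathcal R(Y)v$ is close to one for a unit vector $v$, then the prior barely improves on the raw observation in direction $v$. In this sense the law of $Y$ is flat in that direction.

The two quantities are linked by the formula of Guo, Shamai and Verdú (2005) and Palomar and Verdú (2006): for symmetric $B$,

$$\frac{d}{du}\mathcal I(e^{uB}Y)\Big|_{u=0}=\mathrm{tr}\{B\mathcal R(Y)\}. \tag{3.4}$$

Indeed, differentiation under the integral gives $E\{E(Z\mid Y+Z)^\top BY\}$, and $E(Z\mid Y+Z)=Z+Y-E(Y\mid Y+Z)$.

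A block of digits has more values than the screen has room for, so some of its information must appear at finer scales. This principle comes from Hochman (2014). We need a version that survives an arbitrary distortion $A$ of the screen. Set

$$\alpha=\min\{1,(s_1-m)/(m+1)\},\qquad K_1=K+m+2,\qquad c_1=\alpha/(2K_1).$$

**Lemma 2.** *For all large $n$, if $\|T\|\le1$, $T$ is $n$-separating and $A$ is an $m\times m$ matrix with $\|A\|=1$, then $\mathrm{tr}\,\mathcal R(b^uATS_n)\ge c_1$ for some $u\in[\alpha n,K_1n]$.*

**Proof.** Let $Y=ATS_n$, and let $j\ge1$ be the number of singular values of $A$ that are at least $b^{-2n}$. In the left singular basis, $j$ coordinates of $b^{\alpha n}Y$ are bounded by $Cb^{(1+\alpha)n}$ and the others by $C$. Since the normal law maximizes entropy for a given variance,

$$\mathcal I(b^{\alpha n}Y)\le j(1+\alpha)n\log b+C. \tag{3.5}$$

We claim that at most $b^{(m-j)n}$ values of $S_n$ are sent by $b^{K_1n}AT$ into any one unit cube. Otherwise, by the count preceding (2.3), there are linearly independent differences $w_1,\dots,w_{m-j+1}$ of such values, with $|ATw_i|\le Cb^{-K_1n}$.

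Complete these differences to $m$ independent vectors using $\mathcal D-\mathcal D$. Separation then gives $|Tw|\ge b^{-Kn}|w|$ on their span $W_0$. The space $TW_0$ has dimension $m-j+1$, so it meets the span of the top $j$ right singular vectors of $A$ nontrivially. Hence some unit vector $w\in W_0$ has

$$|ATw|\ge b^{-(K+2)n}.$$

The Gram determinant of the integer vectors $w_i$ is at least one. By Cramer's rule, $w=\sum\lambda_iw_i$ with $|\lambda_i|\le Cb^{(m-1)n}$. Thus $|ATw|\le Cb^{-(K+3)n}$, a contradiction for large $n$.

The claim bounds the density of $b^{K_1n}Y+Z$ by $Cb^{-(s_1-m+j)n}$, whence

$$\mathcal I(b^{K_1n}Y)\ge(s_1-m+j)n\log b-C .$$

This exceeds the bound in (3.5) by at least $\alpha n\log b-C$. By (3.4), the derivative of $\mathcal I(b^uY)$ is $(\log b)\,\mathrm{tr}\,\mathcal R(b^uY)$. The mean value theorem finishes the proof. ∎

Many small independent uncertainties add up to one flat direction. The following is a form of the variance summation method of Kittle and Kogler (2025), and is also proved in the Appendix.

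**Lemma 3.** *For every $\epsilon>0$ there are an integer $M$ and $\theta\in(0,1]$ with the following property. Let $Y_0,\dots,Y_M$ be independent vectors in $R^m$, each taking finitely many values. Suppose that for each $i\ge1$ there is $\theta_i\in[\theta/b,\theta]$ with $\mathrm{tr}\,\mathcal R(Y_i/\theta_i)\ge c_1$. Then some unit vector $v$ satisfies*

$$v^\top\mathcal R(Y_0+\dots+Y_M)v\ge1-\epsilon/2 .$$

### 3.3. From one direction to all of them

One flat direction looks insufficient when $m>1$. But we can find one after *every* distortion of the screen that does not shrink it too far. Looking at the least favourable distortion turns this into a bound for all directions together.

**Lemma 4.** *For every $\epsilon\in(0,1)$, w.h.p. $\mathcal I(TS_L)\ge(1-\epsilon)^2mL\log b$.*

**Proof.** Take $M$ and $\theta$ from Lemma 3, and fix an integer $\Gamma\ge2(K_1+1)/\alpha$. Put

$$n_1=\Big\lfloor\frac{\epsilon L}{(K_1+1)\Gamma^{M-1}}\Big\rfloor,\qquad n_i=\Gamma^{i-1}n_1 .$$

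By (3.3), w.h.p. $T$ is $n_i$-separating for all $i\le M$. Fix such a $T$.

Let $A$ be any matrix with $\|A\|=b^{-a}$, where $0\le a\le(1-\epsilon)L$. Lemma 2, applied to $b^aA$ and $n_i$, provides $u_i\in[\alpha n_i,K_1n_i]$. Let $p_i=\lfloor a+u_i+\log_b\theta\rfloor$. The block of $n_i$ positions starting at $p_i$ lies in

$$[\,a+\alpha n_i-C,\ a+(K_1+1)n_i\,).$$

For large $L$ these blocks are disjoint and contained in $[0,L)$.

Let $Y_i$ be the contribution of the $i$th block to $ATS_L$, and let $Y_0$ be the rest. With $\theta_i=b^{p_i-a-u_i}\in[\theta/b,\theta]$, the vector $Y_i/\theta_i$ has the law of $b^{u_i}(b^aA)TS_{n_i}$. Lemma 3 therefore gives a unit vector $v$, depending on $A$, with

$$v^\top\mathcal R(ATS_L)v\ge1-\epsilon/2. \tag{3.6}$$

Now minimize

$$\Psi(A)=\mathcal I(ATS_L)-(1-\epsilon)\log|\det A|$$

over invertible $A$ with $\|A\|\le1$. A minimizer $A_*$ exists, because $\Psi$ is continuous and tends to infinity as $\det A\to0$.

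Suppose $\|A_*\|\ge b^{-(1-\epsilon)L}$, and take $v$ from (3.6). The matrices $e^{-uvv^\top}A_*$, $u\ge0$, have norm at most one. By (3.4), the derivative of $\Psi$ along them at $u=0$ is at most $-\epsilon/2$, which contradicts minimality.

Consequently $|\det A_*|\le b^{-(1-\epsilon)mL}$, and

$$\mathcal I(TS_L)=\Psi(\mathrm{Id})\ge\Psi(A_*)\ge(1-\epsilon)^2mL\log b. \qquad ∎$$

Information is an average, whereas a geometric rate needs an exponentially small exceptional mass. The blowing-up principle (see Marton (1986)) supplies this. Partition $R^m$ into unit cubes, and call a cube *$\eta$-heavy* if $TS_L$ falls in it with probability greater than $b^{-(m-\eta)L}$.

**Lemma 5.** *For every $\eta\in(0,1)$ there is $c>0$ such that, w.h.p., the $\eta$-heavy cubes have total probability at most $e^{-cL}$.*

**Proof.** Choose $\beta>0$ so small that $\sum_{i\le\beta L}\binom Li b^{2s_1i}\le b^{\eta L/2}$ for all $L$, and put $c=\beta^2/2$. Let $T$ satisfy Lemma 4 with $\epsilon=\eta/(4m)$. Let $\mathcal B$ be the set of strings $(G_0,\dots,G_{L-1})$ that land in heavy cubes, and suppose $\Pr(\mathcal B)>e^{-cL}$.

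Let $\Delta$ be the Hamming distance from the random string to $\mathcal B$. By the bounded differences inequality (McDiarmid (1989)), each tail of $\Delta-E\Delta$ beyond $y$ has probability at most $e^{-2y^2/L}$. The lower tail gives $E\Delta\le\beta L/2$, and the upper tail then gives $\Pr(\Delta>\beta L)\le e^{-cL}$.

Changing at most $\beta L$ digits translates $TS_L$ by one of at most $b^{\eta L/2}$ vectors. There are at most $b^{(m-\eta)L}$ heavy cubes. So, except with probability $e^{-cL}$, the point $TS_L$ lies in a fixed family of at most $2^mb^{(m-\eta/2)L}$ cubes. It always lies in a fixed family of at most $Cb^{mL}$ cubes.

The entropy of the cube containing $TS_L$ is thus at most $(m-\eta/2)L\log b+C$. Given this cube, the remaining mutual information is bounded by a constant. Hence

$$\mathcal I(TS_L)\le(m-\eta/2)L\log b+C .$$

Since $(1-\epsilon)^2m>m-\eta/2$, this contradicts Lemma 4 for large $L$. ∎

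## 4. Smoothing Out the Ripples

### 4.1. The digits held in reserve

Write $\phi_L(\omega)=Ee^{2\pi\mathrm i\,\omega\cdot\tilde S_L}$. This function does not decay at all frequencies. However, the counting argument of Erdős (1940) and Kahane (1971) shows that the bad frequencies are few, and Lemma 1 lets $T$ avoid them.

**Lemma 6.** *There are $0<\gamma\le\delta<1/2$ such that, w.h.p., $|\phi_L(T^\top\xi)|\le b^{-\gamma L}$ for every $\xi\in R^m$ with $|\xi|\ge b^{-L/2}$ and $|T^\top\xi|\le b^{\delta L}$.*

**Proof.** Let $q=\dim H$ and $\delta=c_0/(8q)$. Choose a basis $e_1,\dots,e_q$ of $H$ from $\mathcal D-\mathcal D$.

The modulus $|\phi_L(\omega)|=\prod_{i<L}|\phi_1(b^i\omega)|$ depends only on the orthogonal projection of $\omega$ onto $H$. Also, $|\phi_1(\omega)|\le1-c$ whenever some $\omega\cdot e_l$ is at distance at least $1/(2b)$ from the integers.

Call $\omega\in H$ *resonant* if $|\omega|\le b^{\delta L}$ and $|\phi_L(\omega)|>b^{-\gamma L}$. For such $\omega$ and fixed $l$, let $z_i$ be an integer nearest to $b^i\omega\cdot e_l$. There are at most $Cb^{\delta L}$ choices for $z_0$.

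We have $z_{i+1}=bz_i$ unless $|b^i\omega\cdot e_l-z_i|\ge1/(2b)$. The latter happens for at most $C\gamma L$ indices $i<L$, with $C$ free of $\gamma$. Each such index leaves at most $b+2$ choices for $z_{i+1}$. If $\gamma$ is small, there are therefore at most $b^{2\delta L}$ choices for $z_L$ when $L$ is large. So the resonant set is covered by $b^{2q\delta L}$ balls in $H$ of radius $Cb^{-L}$.

For each ball, (2.3) allows us to choose an $m$-dimensional $W\subset H$ orthogonal to its centre. If the projection of $T^\top\xi$ lies in that ball, then $|\xi\cdot Tw|\le Cb^{-L}$ for every unit $w\in W$. The restriction of $T$ to $W$ and its adjoint have the same least singular value, so $\sigma_W(T)|\xi|\le Cb^{-L}$.

For $|\xi|\ge b^{-L/2}$ this forces $\sigma_W(T)\le Cb^{-L/2}$. By (3.1), the probability that this happens for some ball is at most $Cb^{2q\delta L-c_0L/2}=Cb^{-c_0L/4}$. ∎

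### 4.2. One more iteration makes little difference

Fix an $m$-dimensional subspace $W_*\subset H$. For a signed measure, $\|\cdot\|_1$ denotes the total variation norm.

**Lemma 7.** *Let $\ell=NL+j$ with $0\le j<N$. Then w.h.p. $d_{TV}(TX_\ell,TX_{\ell+1})\le Ce^{-cL}$.*

**Proof.** Take $\eta=\gamma/(2m+1)$. W.h.p. $T$ satisfies Lemmas 5 and 6, and $\sigma_{W_*}(T)\ge b^{-\eta L}$.

Let $\nu$ and $\tilde\nu$ be the laws of $TS_L$ and $T\tilde S_L$. Let $\lambda$ be the law of $X_j$ minus that of $X_{j+1}$, and let $\lambda_T$ be its image under $T$. By (3.2), we must bound $\|\nu*\tilde\nu*\lambda_T\|_1$.

The density of $\lambda$ is a finite linear combination of indicators of cubes, and it integrates to zero. Hence

$$|\hat\lambda(\omega)|\le C\min(|\omega|,|\omega|^{-1}),\qquad \|\lambda-\lambda(\cdot-w)\|_1\le C|w| . \tag{4.1}$$

The first bound covers the frequencies omitted by Lemma 6. So the Fourier transform of $\tilde\nu*\lambda_T$ is bounded everywhere by $Cb^{-\gamma L}$.

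Let $\chi$ be the uniform law on $[0,b^{-2\eta L}]^m$. Every $y\in R^m$ equals $Tw$ for some $w$ with $|w|\le b^{\eta L}|y|$. The second bound in (4.1) thus gives $\|\lambda_T-\lambda_T*\chi\|_1\le Cb^{-\eta L}$.

Let $\nu_0$ be the restriction of $\nu$ to the cubes that are not $\eta$-heavy, so that $\|\nu-\nu_0\|_1\le e^{-cL}$. The density of $\nu_0*\chi$ is at most $Cb^{(2m+1)\eta L-mL}=Cb^{(\gamma-m)L}$. Its squared $L^2$ norm obeys the same bound.

All the measures involved live in a ball of volume $Cb^{mL}$. The Cauchy-Schwarz inequality and Plancherel's theorem yield

$$\|\nu_0*\chi*\tilde\nu*\lambda_T\|_1^2\le Cb^{mL}\cdot b^{(\gamma-m)L}\cdot b^{-2\gamma L}=Cb^{-\gamma L}.$$

The triangle inequality completes the proof. ∎

### 4.3. Proof of Theorem 2

For large $t$, let $\tau=\lceil2t/3\rceil$ and $\ell=t-\tau$. Condition on $x=x_\tau$, and put $T=F'(x)$. Then $X_t$ and $X_{t+1}$ have the laws of $x+k^{-\tau}X_\ell$ and $x+k^{-\tau}X_{\ell+1}$, formed with fresh digits.

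By Lemmas 1 and 7, outside an event of probability $Ce^{-ct}$ we have

$$\sigma_{W_*}(T)\ge k^{-t/6},\qquad d_{TV}(TX_\ell,TX_{\ell+1})\le Ce^{-ct}. \tag{4.2}$$

We now control the linearization error in TV. For $n\in\{\ell,\ell+1\}$, condition also on the fresh digits, so that $X_n=y+k^{-n}X_0$ with $y$ fixed. Taylor's theorem gives

$$k^{\tau+n}\{F(x+k^{-\tau}X_n)-F(x)-k^{-\tau}Ty\}=TX_0+e(X_0),$$

where $e$ has $C^1$ norm at most $Ck^{-t/3}$ on the unit cube.

By (4.2), $T$ has a right inverse $T^+$ of norm at most $k^{t/6}$. The right-hand side above equals $T\Phi(X_0)$, where $\Phi(u)=u+T^+e(u)$ is within $Ck^{-t/6}$ of the identity in $C^1$.

Such a $\Phi$ is injective on the cube. The vector $\Phi(X_0)$ has density at most $1+Ck^{-t/6}$, and it leaves the cube with probability at most $Ck^{-t/6}$. Hence $d_{TV}(\Phi(X_0),X_0)\le Ck^{-t/6}$. Averaging over the fresh digits gives

$$d_{TV}\big(F(x+k^{-\tau}X_n),\ F(x)+k^{-\tau}TX_n\big)\le Ck^{-t/6}.$$

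Combining this with (4.2) and averaging over $x$, we obtain

$$d_{TV}(F(X_t),F(X_{t+1}))\le Ce^{-ct}.$$

The laws of $F(X_t)$ therefore converge geometrically in TV. Their limit is the law of $F(X_\infty)$, since $X_t\to X_\infty$. By (N) and analyticity, $F'$ has rank $m$ almost everywhere on the cube. So each $F(X_t)$ has a density, and hence so does the limit.

Finally, let $\Omega$ be general. The probability that $x_n+k^{-n}[0,1]^d\subset\Omega$ tends to one as $n\to\infty$. Given any such value of $x_n$, the map $u\mapsto F(x_n+k^{-n}u)$ is analytic near the closed cube. It satisfies (N), because $u\mapsto x_n+k^{-n}u$ maps $\mathcal A+H$ onto itself. Apply the case just proved to each of these finitely many maps, and let $n\to\infty$. ∎

## 5. Straight Screens and Curved Ones

### 5.1. A contrast that still sees the fractal

Condition (N) cannot simply be dropped. For $k\ge3$, consider $U^{(1)}_t-U^{(2)}_t$, a single linear statistic of a fractal whose dimension exceeds one. The difference of two entries of a random permutation has Fourier transform

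$$\psi(y)=\frac{\big|\sum_{a=0}^{k-1}e^{2\pi\mathrm i\,ay}\big|^2-k}{k(k-1)} .$$

The transform of $U^{(1)}_\infty-U^{(2)}_\infty$ at $k^n$ is thus $\prod_{j\ge1}\psi(k^{-j})$, for every $n\ge0$.

Here $\psi(1/k)=-1/(k-1)$. For $j\ge2$, the terms of the sum lie in an arc of length at most $4\pi/9$. Its squared modulus is then at least $k^2\cos^2(2\pi/9)>k$, so $\psi(k^{-j})>0$. Since $1-\psi(k^{-j})$ is summable, the product is nonzero.

By the Riemann-Lebesgue lemma the limit has no density, so the contrast does not converge in TV. Yet the product $U^{(1)}_tU^{(2)}_t$ satisfies (N), and converges geometrically.

### 5.2. Radial projections

Theorem 2 also has a consequence outside Monte Carlo. Let $d\ge2$ and $s>d-1$, so that $H=R^d$. For any point $z$, take

$$F(x)=\Big(\frac{x^{(i)}-z^{(i)}}{x^{(d)}-z^{(d)}}\Big)_{i<d}\quad\text{on}\quad\Omega=\{x^{(d)}\ne z^{(d)}\}.$$

By (A.1) below, $\Omega$ has full probability. The kernel of $F'(x)$ is spanned by $x-z$, so (N) holds. Hence $(X_\infty-z)/|X_\infty-z|$ has a density on the sphere for every $z$.

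This proves the first level of Conjecture 1.3 in Yu (2023) for missing-digit measures with a single base. It does not cover products of measures with different bases.

## 6. Something to Take Home

For analytic estimates satisfying the independence condition of Theorem 1, TV is not too strict a criterion for ILHS, as long as we examine fewer estimates than the fractal has dimensions.

Several puzzles remain. Our argument gives no useful value for the geometric rate, and it does not decide when the limiting density is bounded or continuous. Analyticity is probably more than is needed, but it cannot be replaced by mere measurability: a step function has a discrete estimate. Finding the roughness at which an integrand begins to see the fractal would be a natural next trip.

## Appendix

### A.1. Proof of Lemma 1

We first show that, uniformly in unit vectors $u\in H$ and $a\in R$,

$$\Pr(|u\cdot X_\infty-a|\le\rho)\le C\rho^c. \tag{A.1}$$

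There is $c_2>0$ such that each $u$ has $u\cdot(D-D^*)\ge c_2$ for some $D,D^*\in\mathcal D$. Fix $n_0$ with $\sqrt d\,k^{-n_0}\le c_2/(2k)$. In direction $u$, the points whose first $n_0$ digits all equal $D$ are at distance at least $c_2/(2k)$ from those whose first $n_0$ digits all equal $D^*$. A slab with $\rho<c_2/(4k)$ misses one of these two groups.

Let $Q(\rho)$ be the supremum of the left side of (A.1). Conditioning on the first $n_0$ digits gives

$$Q(\rho)\le(1-|\mathcal D|^{-n_0})\,Q(k^{n_0}\rho)$$

for such $\rho$. Iteration proves (A.1).

Next let $g$ have second derivatives bounded by $C$ on the cube, and let $\nabla_H$ denote the gradient along $H$. We claim that, for $\rho<1$,

$$\Pr\{|g(X_\infty)|\le\rho,\ |\nabla_Hg(X_\infty)|>\rho^{1/4}\}\le C\rho^c. \tag{A.2}$$

Choose $n$ with $k^{-n}\le\rho^{1/2}<k^{1-n}$. Condition on $x_n$, and write $X_\infty=x_n+k^{-n}X^*$, where $X^*$ is a copy of $X_\infty$. If the event in (A.2) is possible, choose a point $z=x_n+k^{-n}z^*$, with $z^*\in\mathcal A$, at which it occurs.

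On the event, Taylor's theorem gives $|k^{-n}\nabla_Hg(z)\cdot(X^*-z^*)|\le C\rho$. This confines $X^*$ to a slab of width $C\rho^{1/4}$, and (A.1) proves the claim.

For an orthonormal $m$-frame $w$ in $H$, put $g_w(x)=\det(F'(x)w_1,\dots,F'(x)w_m)$. By (N) and analyticity, at each $x\in\mathcal A$ some derivative of $g_w$ along $H$, possibly of order zero, does not vanish. The frames and $\mathcal A$ are compact. Hence there are $p$ and $c_3>0$ such that, for every $w$ and $x\in\mathcal A$, some partial derivative of order at most $p$ exceeds $c_3$ in absolute value. Here partial derivatives are taken in fixed orthonormal coordinates on $H$.

Put $\rho_j=\rho^{4^{-j}}$, with $\rho$ so small that $\rho_p<\min(c_3,1)$. If $|g_w(X_\infty)|\le\rho$, there is a least $j\in\{1,\dots,p\}$ for which some derivative of order $j$ exceeds $\rho_j$ in absolute value. The event in (A.2) then occurs for a derivative of order $j-1$, with $\rho_{j-1}$ in place of $\rho$. A union bound gives

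$$\Pr\{|g_w(X_\infty)|\le\rho\}\le C\rho^{c_0},$$

uniformly in $w$.

Finally, let $w$ span $W$. Since $\|F'\|\le1$,

$$|g_w(X_\infty)|\le\sigma_W(F'(X_\infty))\le\sigma_W(F'(x_\tau))+Ck^{-\tau},$$

and (3.1) follows. ∎

### A.2. Proof of Lemma 3

Take $\theta=M^{-2/5}$. We show that any sufficiently large $M$ works; the constants below do not depend on $M$.

For $i\ge1$, observe $O_i=Y_i/\theta_i+Z_i$, with independent standard normal $Z_i$. The residuals

$$\xi_i=Y_i-E(Y_i\mid O_i)=-\theta_i\{Z_i-E(Z_i\mid O_i)\}$$

are independent and centred given $O=(O_1,\dots,O_M)$. They satisfy $E|\xi_i|^4\le C\theta^4$.

Let $\Sigma=\sum_i\mathrm{Cov}(\xi_i\mid O_i)$. Its mean is $\bar\Sigma=\sum_i\theta_i^2\mathcal R(Y_i/\theta_i)$, which has a unit eigenvector $v$ with eigenvalue at least $cM\theta^2$. By independence, $E\|\Sigma-\bar\Sigma\|\le C\sqrt M\theta^2$.

Let $\varphi$ be the standard normal density on $R^m$. Given $O$, replace the $\xi_i$ one at a time by normal vectors with the same covariances, as in Lindeberg's proof of the central limit theorem. The third derivatives of $\partial_v\varphi$ are integrable, so Taylor's theorem in $L^1$ gives

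$$\Big\|\partial_v\varphi*\mathrm{Law}\Big(\sum_i\xi_i\,\Big|\,O\Big)-\partial_v\varphi*N(0,\Sigma)\Big\|_1\le C\sum_iE(|\xi_i|^3\mid O).$$

Moreover,

$$\|\partial_v\varphi*N(0,\Sigma)\|_1^2\le v^\top(\mathrm{Id}+\Sigma)^{-1}v\le v^\top(\mathrm{Id}+\bar\Sigma)^{-1}v+\|\Sigma-\bar\Sigma\| .$$

Put $Y=Y_0+\dots+Y_M$. The density $p$ of $Y+Z$ is a mixture of translates of the functions $\varphi*\mathrm{Law}(\sum_i\xi_i\mid O)$. Therefore

$$\|\partial_vp\|_1\le CM\theta^3+C\Big(\frac1{M\theta^2}+\sqrt M\theta^2\Big)^{1/2}\le CM^{-1/10}.$$

Let $\zeta=E(v\cdot Z\mid Y+Z)=-(\partial_vp/p)(Y+Z)$. Then $E|\zeta|=\|\partial_vp\|_1$, and $E|\zeta|^3\le2$ by Jensen's inequality. Since $\mathrm{Cov}(Y\mid Y+Z)=\mathrm{Cov}(Z\mid Y+Z)$,

$$1-v^\top\mathcal R(Y)v=E\zeta^2\le(E|\zeta|\,E|\zeta|^3)^{1/2}\le CM^{-1/20}.$$

This is at most $\epsilon/2$ for large $M$. ∎
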